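# On the Length of Derivations in Hierarchies of Acceptable Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The modular method of Bossi, Cocco, Etalle and Rossi proves termination of strongly bounded queries in a hierarchy of general logic programs. It uses one level mapping for each module and no relation between them. We ask how long such queries can run when the level mappings are simple. We consider *piecewise polynomial* level mappings: the level of each ground atom is the value of one of finitely many polynomials in polynomially defined norms, and the choice of the polynomial is arbitrary. The maximal level of a bounded atom then need not have any computable bound. Nevertheless, with $r\ge1$ recursive modules, the derivation lengths of strongly bounded atoms are bounded by a function in the Grzegorczyk class $\mathcal E^{r+2}$, and the unary functions computed by such atoms are exactly those of that class. If one level mapping may instead be the integer part of a quotient of two polynomially defined norms, then one recursive module and one further clause suffice for every total computable function.

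## 1 Introduction

A termination proof usually says more than that a computation ends. If the measure it uses is simple, one expects a bound on the length of the computation. Such a bound also tells us which programs the proof method cannot reach.

For logic programs with the leftmost selection rule, the classical method is *acceptability* (Apt and Pedreschi 1993), where a single level mapping decreases from the head of a clause to its body. The modular version of Apt and Pedreschi (1994) builds such a mapping from those of the modules and from additional mappings that link them. In both cases the level of the initial query bounds the depth of the whole computation.

Bossi, Cocco, Etalle and Rossi (2002) removed the links. Each module has its own level mapping, and the query must be *strongly bounded*: every atom it calls must be bounded with respect to the mapping of its module. The gain is that very simple level mappings often suffice. What can be proved terminating with simple level mappings in this way? To our knowledge this question has not been studied.

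The obstacle is the logical variable. Related bounds for loop programs and rewrite systems start from the measure of a call, which is known when the call is made. A bounded atom has only a finite set of possible levels, and the computation itself narrows this set by instantiating the atom. The termination proof of Bossi et al. is an induction on the largest possible level. We shall see that this number may have no computable bound, even for a level mapping $\max\{0,g\}$ with $g$ a polynomial in the sizes of the arguments.

We follow the *least* possible level instead. For a level mapping with $k$ polynomial pieces, we show that a derivation falls into at most $k$ phases. Within a phase, the least level of the initial atom is bounded by an elementary function of the size that this atom had when the phase began. The proof uses irreducible sets in the Zariski topology. It yields an exact answer for piecewise polynomial level mappings: $r\geq 1$ recursive modules correspond to $\mathcal E^{r+2}$. The upper bound allows negation and non-ground calls, and neither the model nor the choice of the pieces needs to be computable.

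Section 2 fixes the notions we use. Section 3 introduces piecewise polynomial level mappings and proves the result on phases, from which Section 4 derives the upper bound. In Section 5 we show that well-moded programs already reach every function of $\mathcal E^{r+2}$, and that a single rounded quotient allows well-typed programs to reach every total computable function. Section 6 determines how fast a global level mapping may have to grow in order to replace the modular ones. Section 7 discusses related work.

## 2 Preliminaries

For the basic theory of logic programming we refer to Apt (1997). Programs and queries are written in a finite language with at least one constant, and there are no built-in relations. The *size* $\|E\|$ of a term, atom or query $E$ is its number of symbol occurrences, variables included. Bold letters denote sequences, $\underline x$ is the numeral $s^x(0)$, and $f^j$ is the $j$-th iterate of $f$.

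### 2.1 LDNF-Resolution and Paths

Programs are *general*, so clause bodies may contain negative literals. They are executed by LDNF-resolution, with subsidiary trees built in full. A derivation that selects a non-ground negative literal stops. The following notion measures main and subsidiary derivations together.

**Definition 1 (Path).** A *path* of $P\cup\{Q\}$ of length $T$ is a sequence of queries $Q=Q_0,\dots,Q_T$ in which every step has one of these forms:

- *resolution*: from $B,\mathbf L$ to $(\mathbf B,\mathbf L)\sigma$, where $H\leftarrow\mathbf B$ is a fresh variant of a clause of $P$ and $\sigma$ is an idempotent mgu of $B$ and $H$;
- *removal*: from $\neg B,\mathbf L$ to $\mathbf L$, where $B$ is ground and finitely fails;
- *descent*: from $\neg B,\mathbf L$ to $B$, where $B$ is ground.

We write $\theta_t$ for the composition of the unifiers used in the first $t$ steps, and $\mathit{len}_P(Q)$ for the supremum of the lengths of all paths. The first literals of the queries on these paths form the set $\mathit{Call}_P(Q)$.

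If $P$ has $c$ clauses, then the LDNF-tree of $P\cup\{Q\}$ and all its subsidiary trees have at most $(c+2)^{\mathit{len}_P(Q)+1}$ nodes in total. A set $\mathcal C$ of atoms is *closed under calls* in $P$ if for each $A\in\mathcal C$ all atoms in $\mathit{Call}_P(A)$ belong to $\mathcal C$.

**Lemma 2.** *For every program $P$ there is a monotone elementary function $e_0$, with $e_0(x)\ge x$, such that on every path of $P\cup\{Q\}$ both $\|Q_t\|$ and $\|Q\theta_t\|$ are at most $e_0(\|Q\|+t)$.*

*Proof.* The query $Q$ and the clause variants used in the first $t$ steps have total size $N\le\|Q\|+ct$, for a constant $c$. For each resolution step, take the equation between the selected atom, in its original uninstantiated form, and the clause head. The resulting system has size at most $N$, and $\theta_t$ is an mgu of it.

Such an mgu is represented by an acyclic graph with at most $N$ nodes (Paterson and Wegman 1978). Its terms therefore have size at most $(a+1)^N$, where $a$ is the largest arity. Both $Q_t$ and $Q\theta_t$ result from applying $\theta_t$ to an expression of size at most $N$. ∎

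### 2.2 Acceptable Hierarchies and Strong Boundedness

A *level mapping* $|\ |$ assigns a natural number to each ground atom, and $|\neg A|=|A|$. An atom $A$ is *bounded* if its ground instances have only finitely many levels. The largest of them is then $\max|A|$. For any atom $A$, we denote by $\min|A|$ the least level of a ground instance.

Consider the relations that occur in a negative literal of $P$, together with all relations on which they depend. Let $P^-$ consist of the clauses defining them. A Herbrand model of $P$ is *complete* if its restriction to these relations is a model of Clark's completion of $P^-$.

**Definition 3 (Acceptable Program; Apt and Pedreschi 1993).** A program is *acceptable* with respect to a level mapping $|\ |$ and a complete model $M$ if $|A|>|L|$ holds for each ground instance $A\leftarrow\mathbf A,L,\mathbf B$ of one of its clauses such that $M\models\mathbf A$.

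A relation, or a literal with that relation, is *defined in* $P$ if the relation occurs in a clause head of $P$. The program $P$ *extends* $R$ if the relations defined in $P$ do not occur in $R$. We call $P$ *recursive* if the graph leading from the head relation of each of its clauses to the relations in the body has a cycle.

**Definition 4 (Acceptable Hierarchy).** An *acceptable hierarchy* consists of a program $P=R_1\cup\dots\cup R_n$, level mappings $|\ |_1,\dots,|\ |_n$ and a complete model $M$ of $P$, such that each *module* $R_i$ extends $R_1\cup\dots\cup R_{i-1}$ and is acceptable with respect to $|\ |_i$ and $M$. A query $Q$ is *strongly bounded* if, for every $i$, each atom of $\mathit{Call}_P(Q)$ defined in $R_i$ is bounded with respect to $|\ |_i$.

The main theorem of Bossi et al. (2002) states that, in an acceptable hierarchy, strongly bounded queries have only finite LDNF-derivations. Note that every atom called by a strongly bounded query is itself strongly bounded.

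### 2.3 The Grzegorczyk Classes

Let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{x+1}(x)$, so that $F_2(x)=2^{x+1}(x+1)-1$. We use the following standard facts for $j\ge2$ (Meyer and Ritchie 1967; Schmitz 2016, Section 2.2).

The class $\mathcal E^{j+1}$ consists of the functions computable in time bounded by a fixed iterate $F_j^c$, on Turing machines or, equivalently, on register machines. It contains $F_j$ and is closed under composition. Each of its unary members is bounded by some $F_j^c$ and is eventually smaller than $F_{j+1}$. The class $\mathcal E^3$ is that of the *elementary* functions, and the union of all the classes is that of the primitive recursive functions.

The definition of $F_{j+1}$ also gives
$$G\le F_j^c\quad\text{implies}\quad G^{y}(x)\le F_{j+1}(x+cy).\tag{1}$$

## 3 Piecewise Polynomial Level Mappings

We first say which level mappings we regard as simple.

**Definition 5 (Piecewise Polynomial Level Mapping).** A *polynomial norm* is a map $\nu$ from ground terms to $\mathbb Z^m$ such that, for each function symbol $f$,
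$$\nu(f(t_1,\dots,t_a))=\pi_f(\nu(t_1),\dots,\nu(t_a)),$$
where $\pi_f$ is a polynomial map with integer coefficients. For a ground atom $A=p(t_1,\dots,t_a)$ we put $\nu(A)=(\nu(t_1),\dots,\nu(t_a))$.

A level mapping is *piecewise polynomial with $k$ pieces* if there are a polynomial norm $\nu$ and, for each relation $p$, a set $\mathcal G_p$ of at most $k$ polynomials with rational coefficients, such that each ground atom $A$ with relation $p$ satisfies
$$|A|=g(\nu(A))\quad\text{for some }g\in\mathcal G_p.$$
An acceptable hierarchy is *piecewise polynomial* if all its level mappings are.

Nothing is assumed about the way $g$ depends on $A$.

**Example 6.** Term size is a polynomial norm. List length, with value $0$ on non-lists, is the second coordinate of a polynomial norm. This norm sends $[\,]$ to $(1,0)$, sends $[h|t]$ to $(u,u+v)$ if $t$ has norm $(u,v)$, and sends all other terms to $(0,0)$.

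A tuple of polynomial norms is again one. Hence piecewise polynomial level mappings are closed under sums, products, truncated differences, minima, maxima, rounded division by a constant and finite case distinctions. They include the level mappings in all the examples of Bossi et al. (2002) and, on ground atoms, the polynomial interpretations of Nguyen et al. (2011).

The obvious way to bound a derivation would be to estimate $\max|A|$ in terms of $\|A\|$. This cannot be done.

**Example 7.** Every recursively enumerable relation is Diophantine (Matiyasevich 1993). So there is an integer polynomial $D(x,y,\mathbf z)$ which has a zero in natural numbers $\mathbf z$ exactly when the $x$-th Turing machine halts on the empty tape after precisely $y$ steps. Write $\#t=\|t\|-1$ and let
$$|p(t,u,\mathbf v)|=\max\{0,\ \#u\cdot(1-D(\#t,\#u,\#\mathbf v)^2)\}.$$
This level mapping has two pieces. Every atom $A_x=p(\underline x,Y,\mathbf Z)$ is bounded: $\max|A_x|$ is the running time of the $x$-th machine if it halts, and $0$ otherwise. A computable bound on $\max|A_x|$ would decide the halting problem.

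The following weaker property is what we need. An *instance chain* is a finite sequence of atoms $A_0,\dots,A_T$, each an instance of the preceding one.

**Definition 8 (Tame Level Mapping).** Let $k\ge1$. A level mapping is *$k$-tame* on a set $\mathcal C$ of atoms if there is a monotone elementary function $e$ with the following property. For every instance chain $A_0,\dots,A_T$ with $A_0\in\mathcal C$, the set $\{0,\dots,T\}$ can be divided into at most $k$ intervals, called *phases*, such that
$$\min|A_t|\le e(\|A_s\|)$$
whenever $t$ lies in the phase whose first element is $s$. It is *tame* on $\mathcal C$ if it is $k$-tame on $\mathcal C$ for some $k$.

We recall a little algebraic geometry. A subset of $\mathbb Q^n$ is *closed* if it is the set of common zeros of a family of polynomials. A non-empty set $S\subseteq\mathbb Q^n$, not necessarily closed, is *irreducible* if, whenever it is covered by finitely many closed sets, it lies in one of them. Three facts will be used.

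- **(Z1)** Every non-empty $S$ is the union of finitely many irreducible subsets that are closed in $S$, its *components*. Every irreducible subset of $S$ lies in a component. This is the usual consequence of Hilbert's basis theorem.
- **(Z2)** The image of an irreducible set under a polynomial map is irreducible, since preimages of closed sets are closed.
- **(Z3)** A product $S\times S'$ of irreducible sets is irreducible. Indeed, if closed sets $C_1,\dots,C_j$ cover it, then each slice $\{x\}\times S'$ with $x\in S$ lies in some $C_i$. The closed sets $\{x\mid\{x\}\times S'\subseteq C_i\}$ therefore cover $S$, and one of them contains $S$.

**Theorem 9.** *A piecewise polynomial level mapping with $k$ pieces is $k$-tame on the set of its bounded atoms.*

*Proof.* Let $W\subseteq\mathbb Z^m$ be the set of norms of ground terms. For each component of $W$, fix a ground *sample term* whose norm lies in that component. Let $c$ bound the sizes of these finitely many terms.

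By induction on terms, the coordinates of $\nu(t)$ are at most doubly exponential in $\|t\|$ in absolute value. Hence there is a monotone elementary function $e$ such that
$$g(\nu(B))\le e(x)\tag{2}$$
for each ground atom $B$ with $\|B\|\le cx$ and each polynomial $g$ associated with its relation.

Let $A_0,\dots,A_T$ be an instance chain with relation $p$, where $A_0$ is bounded.

*Step 1: choosing instances.* A *marking* $\mu_t$ of $A_t$ assigns a component of $W$ to each variable of $A_t$. A grounding substitution $\gamma$ *respects* $\mu_t$ if $\nu(X\gamma)\in\mu_t(X)$ for all these variables $X$. Put
$$\Gamma_t=\{A_t\gamma\mid\gamma\text{ respects }\mu_t\},\qquad Z_t=\nu(\Gamma_t).$$
The norm of a term $u\gamma$ is a polynomial function of the norms of the terms $X\gamma$, where $X$ ranges over the variables of $u$. Thus $Z_t$ is the image of $\prod_X\mu_t(X)$ under a polynomial map. By (Z2) and (Z3), it is irreducible. If $A_t$ is ground, it is a single point.

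We choose the markings backwards, starting with an arbitrary $\mu_T$. Suppose that $\mu_{t+1}$ is given and that $A_{t+1}=A_t\sigma$. For each variable $X$ of $A_t$, the set
$$\{\nu(X\sigma\gamma)\mid\gamma\text{ respects }\mu_{t+1}\}$$
is an irreducible subset of $W$, again by (Z2) and (Z3). By (Z1) it lies in a component, which we take as $\mu_t(X)$. Then $\sigma\gamma$ respects $\mu_t$ whenever $\gamma$ respects $\mu_{t+1}$. Consequently
$$\Gamma_0\supseteq\dots\supseteq\Gamma_T\qquad\text{and}\qquad Z_0\supseteq\dots\supseteq Z_T.$$

*Step 2: defining the phases.* Let $K_t$ be the set of those $g\in\mathcal G_p$ that are constant on $Z_t$. Then $K_0\subseteq\dots\subseteq K_T$. We claim that, for each $t$,
$$\text{there are }B\in\Gamma_t\text{ and }g\in K_t\text{ with }|B|=g(\nu(B)).\tag{3}$$
Consider the pairs $(g,v)$, with $g\in\mathcal G_p$, such that $v=|B|=g(\nu(B))$ for some $B\in\Gamma_t$. There are finitely many, because $A_0$ is bounded. The corresponding closed sets $\{z\mid g(z)=v\}$ cover $Z_t$. By irreducibility one of them contains $Z_t$, which proves (3).

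In particular no $K_t$ is empty, so the increasing sequence $(K_t)$ takes at most $k$ values. The phases are the maximal intervals on which it is constant.

*Step 3: the estimate.* Let $t$ lie in the phase that begins at $s$, and take $B$ and $g$ as in (3). Replace each variable $X$ of $A_s$ by the sample term of $\mu_s(X)$. This gives an atom $B'\in\Gamma_s$ with $\|B'\|\le c\|A_s\|$.

Since $g\in K_t=K_s$, the polynomial $g$ is constant on $Z_s$. This set contains both $\nu(B)$ and $\nu(B')$. By (2),
$$\min|A_t|\le|B|=g(\nu(B))=g(\nu(B'))\le e(\|A_s\|).\qquad∎$$

**Remark 10.** The proof also applies when the pieces are quotients $g/h$ of integer polynomials, provided that $h(\nu(A))\neq0$ for all ground atoms $A$ with the relation concerned. In Step 2 one uses the closed sets $\{z\mid g(z)=v\,h(z)\}$.

## 4 Hierarchical Bounds

We begin with two modules and then pass to arbitrary hierarchies.

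Let $P$ extend $R$, let $A$ be an atom defined in $P$, and consider a path of $(P\cup R)\cup\{A\}$. We follow each literal occurrence through its instantiations, and we identify $\neg B$ with the atom $B$ that a descent step produces from it.

The *principal* literals are $A$ and the body literals introduced by clauses of $P$. The *depth* of $A$ is $0$. Resolving a principal literal of depth $d$ with a clause of $P$ introduces literals of depth $d+1$. Since $P$ extends $R$, every literal on the path that is defined in $P$ is principal. It follows that, in every query, the non-principal literals precede the principal ones. If $b\ge2$ bounds the lengths of the clause bodies, then fewer than $b^{D+1}$ principal literals have depth at most $D$.

**Lemma 11.** *Suppose that $P$ is acceptable with respect to $|\ |$ and a complete model $M$ of $P\cup R$. If the first literal of $Q_t$ is principal and has depth $d$, then $\min|A\theta_t|\ge d$.*

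*Proof.* Let $A=L_0,L_1,\dots,L_d$ be the chain of ancestors ending in that literal, each taken in its uninstantiated form. For $j<d$, the literal $L_{j+1}$ was introduced by a variant $H_j\leftarrow\mathbf A_j,L_{j+1},\mathbf B_j$ of a clause of $P$, and $H_j\theta_t$ is the atom of $L_j\theta_t$.

The literal $L_{j+1}$ has reached the first position by time $t$. So $\mathbf A_j$ has been eliminated, and only by resolution and removal steps, since a descent would have discarded $L_{j+1}$. Resolution steps are sound in $M$ because $M$ is a model. If $\neg B$ is removed, then $B$ finitely fails in $(P\cup R)^-$. The completion of that program then implies $\neg B$ (Clark 1978), and $M\models\neg B$ because $M$ is complete. Hence all ground instances of $\mathbf A_j\theta_t$ are true in $M$.

Let $A\theta_t\gamma$ be ground, and extend $\gamma$ so that $\theta_t\gamma$ grounds all these clause variants. Acceptability gives
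$$|A\theta_t\gamma|>|L_1\theta_t\gamma|>\dots>|L_d\theta_t\gamma|\ge0.\qquad∎$$

**Theorem 12.** *Let $P$ extend $R$, and let $\mathcal C$ be a set of atoms closed under calls in $P\cup R$. Let $g$ be a monotone function such that $\mathit{len}_{P\cup R}(A)\le g(\|A\|)$ for all $A\in\mathcal C$ not defined in $P$. With $e_0$ as in Lemma 2 for $P\cup R$, put*
$$G(x)=x+2+g(e_0(x)).$$

1. *If $P$ is not recursive, then there is a constant $c$ such that, for all $A\in\mathcal C$,*
$$\|A\|+\mathit{len}_{P\cup R}(A)\le G^c(\|A\|).$$
2. *Suppose that $P$ is acceptable with respect to $|\ |$ and a complete model of $P\cup R$, and that $|\ |$ is $k$-tame on the atoms of $\mathcal C$ defined in $P$. Then there is a monotone elementary function $e_1$ such that, for all $A\in\mathcal C$,*
$$\|A\|+\mathit{len}_{P\cup R}(A)\le H^k(\|A\|),\qquad\text{where }H(x)=G^{e_1(x)}(x).$$

*Proof.* We shall have $c\ge1$ and $e_1\ge1$, so both bounds hold for atoms not defined in $P$. Let $A\in\mathcal C$ be defined in $P$. Consider a path $Q_0,\dots,Q_T$ from $A$, and write $x_t=\|A\|+t$.

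Cut the path into *segments* at the times when a principal literal reaches the first position for the first time. Each principal literal starts at most one segment. Consider a segment that starts at time $t$ with the literal $L$.

If $L$ is defined in $P$, the segment has at most two steps, the longest case being a descent followed by a resolution. Otherwise all its steps act on $L$ or on literals derived from $L$. In that case it is a single removal, or, apart from a possible initial descent and the literals to the right of $L$, it is a path from the atom of $L$. Whenever this atom is called it belongs to $\mathcal C$, so the segment has at most $1+g(\|Q_t\|)$ steps. By Lemma 2, in all cases
$$x_{t'}\le G(x_t)\quad\text{for a segment from }t\text{ to }t'.\tag{4}$$

If $P$ is not recursive, no depth exceeds the number of relations defined in $P$. The number of segments is then bounded by a constant, and (4) gives part 1.

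For part 2, divide the instance chain $A\theta_0,\dots,A\theta_T$ into at most $k$ phases, with $e$ as in Definition 8. Consider a phase that begins at $s$. Let $s'$ be the beginning of the next phase, or $T$ if there is none. If a segment starts at a time $t$ in this phase, then by Lemmas 11 and 2 its principal literal has depth at most
$$\min|A\theta_t|\le e(\|A\theta_s\|)\le e(e_0(x_s)).$$
Put $e_1(x)=b^{\,e(e_0(x))+1}$. Then fewer than $e_1(x_s)$ segments start in the phase.

The steps from $s$ to $s'$ are covered by these segments and by at most one segment that started before $s$. By (4) and the monotonicity of $G$, the latter ends at a time $t'$ with $x_{t'}\le G(x_s)$. Therefore
$$x_{s'}\le G^{e_1(x_s)}(x_s)=H(x_s).$$
As $H$ is monotone and $H(x)\ge x$, we obtain $x_T\le H^k(\|A\|)$. ∎

**Corollary 13.** *Let $P=R_1\cup\dots\cup R_n$ be an acceptable hierarchy with at most $r$ recursive modules, where $r\ge1$. Let $\mathcal C$ be closed under calls in $P$, and let each $|\ |_i$ be tame on the atoms of $\mathcal C$ defined in $R_i$. Then there is a constant $c$ such that $\mathit{len}_P(A)\le F_{r+1}^c(\|A\|)$ for all $A\in\mathcal C$.*

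*Proof.* Let $P_i=R_1\cup\dots\cup R_i$, and let $r_i$ be the number of its recursive modules. Let $\mathcal C_i$ consist of the atoms of $\mathcal C$ that are not defined in any of $R_{i+1},\dots,R_n$.

The relations occurring in $P_i$ have the same definitions in $P_i$ as in $P$. So the model of the hierarchy is a complete model of $P_i$. Moreover, the atoms of $\mathcal C_i$ have the same paths in $P_i$ as in $P$, and $\mathcal C_i$ is closed under calls.

We show by induction on $i$ that path lengths on $\mathcal C_i$ are bounded by a constant if $r_i=0$, and by a fixed iterate of $F_{r_i+1}$ otherwise.

*Base.* The atoms of $\mathcal C_0$ are defined nowhere, so their paths have length $0$.

*Induction step.* Apply Theorem 12 to $R_i$, $P_{i-1}$ and $\mathcal C_i$, taking as $g$ the bound for $\mathcal C_{i-1}$.

- If $R_i$ is not recursive, use part 1. The function $G^c(x)-x$ is constant if $g$ is constant, and otherwise it belongs to $\mathcal E^{r_i+2}$.
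- If $R_i$ is the first recursive module, then $G(x)=x+c$ for a constant $c$. In part 2 we have $H(x)=x+c\,e_1(x)$, so $H^k$ is elementary.
- If $R_i$ is a later recursive module, then $G\le F_{r_i}^c$ for some $c$. By (1), $H(x)\le F_{r_i+1}(x+c\,e_1(x))$. Hence $H^k$ is bounded by a fixed iterate of $F_{r_i+1}$. ∎

Our main upper bound follows.

**Theorem 14.** *Let $P$ be a piecewise polynomial hierarchy with at most $r$ recursive modules, where $r\ge1$. There are functions $g\in\mathcal E^{r+2}$ and $g'\in\mathcal E^{r+3}$ such that*

- *$\mathit{len}_P(A)\le g(\|A\|)$ for every strongly bounded atom $A$;*
- *$\mathit{len}_P(Q)\le g'(\|Q\|)$ for every strongly bounded query $Q$.*

*Proof.* The set of strongly bounded atoms is closed under calls, and its members defined in $R_i$ are bounded with respect to $|\ |_i$. Theorem 9 and Corollary 13 give the first claim, with $g=F_{r+1}^c$.

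For the second, cut a path from $Q$ at the times when the literals of $Q$ first reach the first position. The argument for (4) applies to each of the resulting parts, with $G(x)=x+2+g(e_0(x))$. There are at most $\|Q\|$ parts, so $\mathit{len}_P(Q)\le G^{\|Q\|}(\|Q\|)$. Now apply (1). ∎

## 5 The Power of Well-Behaving Programs

Bossi et al. obtain strong boundedness from modes or from types. We now look at what these two kinds of programs compute.

**Definition 15 (Computed Function).** An acceptable hierarchy *computes* $\varphi:\mathbb N\to\mathbb N$ if there is a relation $f$ such that, for every $x$, the query $f(\underline x,Y)$ is strongly bounded and has exactly one computed answer, $\{Y/\underline{\varphi(x)}\}$.

We shall simulate deterministic register machines. A *configuration* is a tuple in $\mathbb N^{m+1}$, consisting of a state and $m$ register values. The machine starts in $(1,x,0,\dots,0)$. It halts in state $0$, which has no transitions, with the result in the first register. A transition is written as a pair $\mathbf u\to\mathbf v$ of tuples of terms, of one of the forms
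$$\begin{aligned}
(\underline q,\dots,X_j,\dots)&\to(\underline{q'},\dots,s(X_j),\dots),\\
(\underline q,\dots,s(X_j),\dots)&\to(\underline{q'},\dots,X_j,\dots),\\
(\underline q,\dots,0,\dots)&\to(\underline{q'},\dots,0,\dots).
\end{aligned}$$
Each of the other registers carries its own variable, the same on both sides.

### 5.1 Well-Moded Programs

A moding divides the argument positions of each relation into inputs and outputs. A clause is *well-moded* if two conditions hold:

- each input variable of a body literal occurs in an input of the head or in an output of an earlier body literal;
- each output variable of the head occurs in an input of the head or in an output of the body.

In a well-moded program, the atoms with ground inputs are closed under calls (Bossi et al. 2002, Section 4.1). A level mapping is *moded* if it depends on the inputs only. With moded level mappings, all atoms with ground inputs are therefore strongly bounded. In this setting a bound on the growth of the level mappings is all one needs.

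**Proposition 16.** *Let $P$ be a well-moded acceptable hierarchy with at most $r$ recursive modules, where $r\ge1$. Suppose that its level mappings are moded and bounded by an elementary function of the size. Then, on atoms with ground inputs, $\mathit{len}_P$ is bounded by a function in $\mathcal E^{r+2}$ of the size.*

*Proof.* All ground instances of an atom with ground inputs have the same level. One of them has the same size as the atom. So the level mappings are $1$-tame on these atoms, and Corollary 13 applies. ∎

**Example 17.** Consider the following modules, in which each $a_i$ has two inputs followed by one output:
$$\begin{aligned}
R_1:\quad&a_1(0,X,s(s(X))).\\
&a_1(s(N),X,Z)\leftarrow a_1(N,X,U),\ a_1(N,U,V),\ a_1(N,V,W),\ a_1(N,W,Z).\\[1mm]
R_{i+1}:\quad&a_{i+1}(0,X,Y)\leftarrow a_i(X,X,Y).\\
&a_{i+1}(s(N),X,Z)\leftarrow a_i(X,X,Y),\ a_{i+1}(N,Y,Z).
\end{aligned}$$
They are well-moded. Let $|A|_i$ be the size of the first argument if $A$ is defined in $R_i$, and $0$ otherwise. Then $R_i$ is acceptable with respect to $|\ |_i$ and any model.

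The query $a_1(\underline n,\underline x,Z)$ returns $x+2\cdot4^n$. Let $\alpha_i(x)$ be the unique answer to $a_i(\underline x,\underline x,Y)$. Then $\alpha_1(x)=x+2\cdot4^x\ge F_2(x)$ and $\alpha_{i+1}(x)=\alpha_i^{x+1}(x)$. By induction, $\alpha_i\ge F_{i+1}$.

**Theorem 18.** *For $r\ge1$ and $\varphi:\mathbb N\to\mathbb N$, the following are equivalent.*

1. *$\varphi\in\mathcal E^{r+2}$.*
2. *$\varphi$ is computed by a piecewise polynomial hierarchy with at most $r$ recursive modules.*
3. *$\varphi$ is computed by a definite well-moded hierarchy with $r$ recursive modules and one non-recursive module, each acceptable with respect to any model and a moded level mapping that is linear in the sizes of the arguments.*

*Proof.* Clearly 3 implies 2.

Assume 2. To compute $\varphi(x)$, build the LDNF-tree of $f(\underline x,Y)$ with its subsidiary trees and read off the answer. By Theorem 14 and Lemma 2, the number and the sizes of the nodes are bounded by a function of $x$ in $\mathcal E^{r+2}$. So is the running time, and 1 follows.

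Assume 1, and take a register machine that computes $\varphi(x)$ in at most $F_{r+1}^c(x)$ steps, with $c\ge1$. Take $R_1,\dots,R_r$ from Example 17 and add to $R_1$ the clauses
$$\begin{aligned}
&\mathit{sim}(s(T),\mathbf u,Y)\leftarrow\mathit{sim}(T,\mathbf v,Y).\qquad\text{for each transition }\mathbf u\to\mathbf v,\\
&\mathit{sim}(T,0,X_1,\dots,X_m,X_1).
\end{aligned}$$
The only output of $\mathit{sim}$ is its last argument, and its level in $R_1$ is again the size of its first argument. The top module is the clause
$$\begin{aligned}
f(X,Y)\leftarrow\ &a_r(X,X,T_1),\ a_r(T_1,T_1,T_2),\ \dots,\ a_r(T_{c-1},T_{c-1},T_c),\\
&\mathit{sim}(T_c,\underline1,X,0,\dots,0,Y).
\end{aligned}$$
It has level $1$ for $f$ and level $0$ for the other relations.

This hierarchy has the properties listed in 3, so $f(\underline x,Y)$ is strongly bounded. The variable $T_c$ receives the value $\alpha_r^c(x)\ge F_{r+1}^c(x)$. Hence the simulation reaches the halting state and returns $\varphi(x)$. ∎

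Thus the unary functions computed by piecewise polynomial hierarchies are exactly the primitive recursive ones, and each further recursive module adds power. No choice of program, model or case distinction brings the Ackermann function $x\mapsto F_x(x)$ within reach.

Within one class, non-ground calls can still make a large difference.

**Example 19.** Let $k\ge1$. Form a *single* module from the two clauses for $a_1$ and the clause
$$p(X_0,\dots,X_k)\leftarrow a_1(X_0,X_0,X_1),\ \dots,\ a_1(X_{k-1},X_{k-1},X_k).$$
Let $M$ be its least model. Keep the level mapping of $a_1$, and put
$$|p(t_0,\dots,t_k)|=1+\|t_0\|+\dots+\|t_j\|,$$
where $j\le k-1$ is largest such that the first $j$ atoms of the corresponding instance of the body are true in $M$. This mapping has $k$ linear pieces, and the module is acceptable with respect to it and $M$.

The level of a ground atom is at most its size. By Lemma 11, its paths therefore have at most exponential length. The atom $p(\underline x,X_1,\dots,X_k)$ is strongly bounded, because the arguments counted in its level must be the numerals of $x,\alpha_1(x),\dots,\alpha_1^j(x)$. Its refutation uses the unit clause $(\alpha_1^k(x)-x)/2$ times, which is $k$-fold exponential. So no tower of exponentials of fixed height serves for all single modules with piecewise linear level mappings.

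### 5.2 Well-Typed Programs

A *type* is a set of terms closed under substitution. Suppose that each argument position has a mode and a type. A definite clause is *well-typed* if two conditions hold in each of its instances:

- the inputs of a body atom have their types whenever the inputs of the head and the outputs of the earlier body atoms do;
- the outputs of the head have their types whenever its inputs and all outputs of the body do.

Inputs may now contain variables. As a result, the analogue of Proposition 16 fails, even for level mappings bounded by the size. By Remark 10, exact quotients of norms are harmless. The next theorem shows that rounding one such quotient removes every limit other than computability.

**Theorem 20.** *Every total computable function $\varphi:\mathbb N\to\mathbb N$ is computed by a definite well-typed hierarchy $R_1\cup R_2$, acceptable with respect to any model, with the following properties.*

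- *$R_2$ is one non-recursive clause, with levels $0$ and $1$.*
- *$R_1$ defines one relation, with $|\mathit{run}(t,y)|_1=\lfloor\xi(t)/\eta(t)\rfloor$, where $\xi\ge0$ and $\eta\ge1$ are coordinates of a polynomial norm.*
- *This level is at most $\|t\|$ and is computable in polynomial time.*

*Proof.* Take a register machine for $\varphi$ and a function symbol $c$ of arity $m+2$. A term $c(\mathbf t,l)$ represents a configuration $\mathbf t$ followed by a sequence $l$ of configurations. The modules are
$$\begin{aligned}
R_1:\quad&\mathit{run}(c(\mathbf u,c(\mathbf v,L)),Y)\leftarrow\mathit{run}(c(\mathbf v,L),Y).\qquad\text{for each transition }\mathbf u\to\mathbf v,\\
&\mathit{run}(c(0,X_1,\dots,X_m,L),X_1).\\[1mm]
R_2:\quad&f(X,Y)\leftarrow\mathit{run}(c(\underline1,X,0,\dots,0,L),Y).
\end{aligned}$$
The query $f(\underline x,Y)$ has a single derivation, which follows the machine and returns $\varphi(x)$. Its calls to $R_1$ have the form $\mathit{run}(c(\underline{\mathbf w},L),Y)$, where $\mathbf w$ is a configuration of the computation on $x$.

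*The norm.* On pairs of configurations, each transition is described by a system of linear equations. For instance, decrementing register $j$ is described by $w_0=q$, $w'_0=q'$, $w_j=w'_j+1$, and $w_i=w'_i$ for the other registers. For each transition, sum the squared differences between the two sides of its equations. Let $E(\mathbf w,\mathbf w')$ be the product of these sums. Then $E(\mathbf w,\mathbf w')=0$ if $\mathbf w'$ is the successor of $\mathbf w$, and $E(\mathbf w,\mathbf w')\ge1$ otherwise.

The norm has the coordinates $\mathit{num}$, $\xi$, $\eta$ and an $(m+1)$-tuple $\mathit{top}$. Put $\mathit{num}(s(t))=\mathit{num}(t)+1$, and $\mathit{num}=0$ on all other terms. On terms whose root is not $c$, put $\mathit{top}=\mathbf 0$, $\xi=0$ and $\eta=1$. For $t=c(\mathbf t,l)$, write $\varepsilon=E(\mathit{num}(\mathbf t),\mathit{top}(l))$ and put
$$\mathit{top}(t)=\mathit{num}(\mathbf t),\qquad\eta(t)=\eta(l)+\varepsilon\,\xi(l),\qquad\xi(t)=\eta(l)+(\varepsilon+1)\,\xi(l).$$
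This is a polynomial norm with $\xi\ge0$ and $\eta\ge1$, and
$$\frac{\xi(t)}{\eta(t)}=1+\frac{\xi(l)}{\eta(l)+\varepsilon\,\xi(l)}.$$
If $\varepsilon\ge1$, the last fraction lies in $[0,1)$. Hence $\lambda=\lfloor\xi/\eta\rfloor$ vanishes on terms whose root is not $c$, and
$$\lambda(c(\mathbf t,l))=\begin{cases}1+\lambda(l)&\text{if }\varepsilon=0,\\1&\text{otherwise.}\end{cases}\tag{5}$$
In other words, $\lambda(t)$ is the length of the longest prefix of $t$ that is a run of the machine, when its entries are read through $\mathit{num}$. Equation (5) shows that $\lambda(t)\le\|t\|$ and gives a polynomial-time algorithm for $\lambda$.

*Acceptability.* For a transition $\mathbf u\to\mathbf v$ and a grounding substitution $\gamma$, the configuration $\mathit{num}(\mathbf v\gamma)$ is the successor of $\mathit{num}(\mathbf u\gamma)$. By (5), the level drops by exactly one in every ground instance of a recursive clause. For $R_2$, give $f$ level $1$ and $\mathit{run}$ level $0$.

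*Strong boundedness and types.* If the machine halts from $\mathbf w$ in $h$ steps, then (5) gives $\lambda(c(\underline{\mathbf w},l))\le h+1$ for every ground $l$. So all calls of $f(\underline x,Y)$ are bounded.

Finally, give the input of $f$ the type of numerals, and give both outputs the type of all terms. Give the input of $\mathit{run}$ the type of the terms $c(\underline{\mathbf w},l)$ such that the machine halts from $\mathbf w$, with $l$ arbitrary. All clauses are then well-typed. ∎

Equation (5) can also be written as $\lambda(c(\mathbf t,l))=1+\max\{0,(1-\varepsilon)\lambda(l)\}$. Thus Theorem 14 allows arbitrary case distinctions in the level mapping, but it would fail if a single maximum were allowed in the recursive definition of the norm.

## 6 Comparing with Global Level Mappings

Apt and Pedreschi (1994) work with definite *semi-acceptable* programs. For these, the strict inequality of Definition 3 is required only between mutually recursive relations, and $|A|\ge|L|$ suffices otherwise. Their modular theorem shows that the whole program is semi-acceptable. On the upper module, the resulting level mapping is the sum of that module's own mapping and a linking mapping. We can now measure what is saved by omitting the link.

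**Theorem 21.** *Let $r\ge1$.*

1. *Let $P$ be a definite piecewise polynomial hierarchy with at most $r$ recursive modules, in which every ground atom is strongly bounded. Then $P$ as a whole is acceptable with respect to its least model and a level mapping bounded by a function in $\mathcal E^{r+2}$ of the size.*
2. *There is such a hierarchy, well-moded and with linear level mappings, for which every level mapping that makes the whole program semi-acceptable, with respect to any model, satisfies $|p(\underline x)|\ge F_{r+1}(x)$ for a fixed relation $p$ and all $x$.*

*Proof.* For part 1 we follow the completeness argument of Apt and Pedreschi (1993) and put $|A|=\mathit{len}_P(A)$. Theorem 14 gives the bound on this mapping.

Let $A\leftarrow\mathbf A,B,\mathbf B$ be a ground instance of a clause, with $\mathbf A$ true in the least model. Then $\mathbf A$ has an LD-refutation, so the query $\mathbf A,B,\mathbf B$ has a path of length at least $\mathit{len}_P(B)$. This query is an instance of a resolvent of $A$. By the lifting lemma the resolvent has a path of the same length, and therefore $|A|>|B|$.

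For part 2, extend $R_1,\dots,R_r$ of Example 17 by the non-recursive module
$$p(X)\leftarrow a_r(X,X,Y),\ a_1(Y,0,Z).$$
The argument of $p$ is an input, and $p$ has level $1$. The hierarchy is well-moded with moded level mappings, so all ground atoms are strongly bounded.

Suppose that the whole program is semi-acceptable with respect to $|\ |$, and let $y=\alpha_r(x)$. Every model contains $a_r(\underline x,\underline x,\underline y)$, so $|p(\underline x)|\ge|a_1(\underline y,0,0)|$. The first body atom of the recursive clause for $a_1$ gives $|a_1(\underline{n+1},0,0)|>|a_1(\underline n,0,0)|$ for all $n$. Hence $|p(\underline x)|\ge y\ge F_{r+1}(x)$. ∎

Already with two recursive modules, a modular proof with linear level mappings may thus have no global counterpart of elementary growth.

## 7 Conclusions

With piecewise polynomial level mappings, the method of Bossi et al. reaches exactly the primitive recursive unary functions, and $r\ge1$ recursive modules give exactly those in $\mathcal E^{r+2}$. For well-moded programs with moded level mappings, the upper bound follows from their growth alone. For arbitrary strongly bounded queries it depends on their algebraic form, and Theorem 20 shows that neither linear growth nor polynomial-time computability can replace that hypothesis.

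The correspondence between nested iteration and the Grzegorczyk classes is classical. Meyer and Ritchie (1967) established it for loop programs, and the clocked simulation in Theorem 18 is the standard technique from that setting. Künzi (1993) described a class of logic programs that computes the primitive recursive sets. Our upper bound concerns a proof method and places no syntactic restriction on the clauses.

The closest analysis of a termination method is that of Moser and Schnabl (2011). They show that dependency pairs with dependency graphs induce a derivational complexity that is primitive recursive in that of the underlying techniques, and that this is essentially optimal. Hofbauer and Lautemann (1989) proved a doubly exponential bound for rewrite systems with a polynomial interpretation. Rewriting does not instantiate the starting term, so the difficulty of Examples 7 and 19 does not arise there.

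Nguyen et al. (2011) use polynomial interpretations for logic programs. They take natural coefficients and require calls to be *rigid*, meaning that their level is unchanged by substitution. Theorem 9 is what permits a bound for calls that are only bounded, with negative coefficients and arbitrary case distinctions.

Bezem (1993) showed that recurrent programs compute all total computable functions when level mappings are unrestricted. Extra arguments that measure a derivation also appear in the transformation surveyed by Pedreschi, Ruggieri and Smaus (2002). The contribution of Theorem 20 is the form of the level mapping that suffices.

Polynomial ideals and Hilbert's basis theorem have been applied to recursively defined polynomial functions on trees and words by Seidl, Maneth and Kemper (2018) and by Benedikt et al. (2017), in order to decide equivalence. We borrow that point of view. We are not aware of an earlier use of irreducible components to control instantiation along a derivation.

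Our bounds are stated for a fixed hierarchy, and we have not given a procedure that computes their constants. We also leave open whether Theorem 14 survives when the term-depth norm is admitted in Definition 5, or when rounded quotients are allowed but term size is the only norm.
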